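\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{A short proof of the $(4n+2)/9$ proximity and flatness bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celaya, Kuhlmann, Paat, and Weismantel proved a theorem on integer programs
with integral constraints that has two consequences.
\begin{itemize}
\item Proximity: an optimal vertex of the relaxation of a feasible program is
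at distance less than $\frac{4n+2}{9}\Delta_{n-1}$ from an integer optimum.
\item Flatness: a polyhedron without integer points has width less than
$\frac{4n+2}{9}\Delta_n-1$ along one of its constraint normals.
\end{itemize}
We give a short, self-contained proof of their theorem. Their iterated walk
through faces of spindles is replaced by the choice of one vertex of one
polytope, as in the Shapley--Folkman lemma. There is no induction and no
passage to a sublattice, and the planar area bound on which the constant rests
is obtained by adding up twelve triangles.
\end{abstract}

\section{Introduction.}

Throughout, $A\in\Z^{m\times n}$ has rank $n$, and $\Delta_k(A)$ is the maximum
of $|\det M|$ over its $k\times k$ submatrices $M$. Vectors $b\in\Q^m$ and
$c\in\Q^n$ determine a polyhedron, a linear program, and an integer program:
\begin{align*}
\poly(A,b)&:=\{x\in\R^n:\ Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x:\ x\in\poly(A,b)\},\\
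\IP(A,b,c)&:=\max\{c^\top x:\ x\in\poly(A,b)\cap\Z^n\}.
\end{align*}
When the integer program is feasible, a classical argument of Cook, Gerards,
Schrijver, and Tardos~\cite{CGST} finds an integer optimum within
$\ell_\infty$-distance $n\cdot\Delta_{n-1}(A)$ of any linear optimum. For
integral $b$, Celaya, Kuhlmann, Paat, and Weismantel lowered the factor $n$,
first in~\cite{CKPW22} and then to the following value.

\begin{theorem}[Theorem 2 in \cite{CKPW}]\label{thm:prox}
Suppose that $n\ge2$, $b\in\Z^m$, $c\in\Q^n$, and that $\IP(A,b,c)$ is feasible.
For each optimal vertex $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of
$\IP(A,b,c)$ satisfies
\[
\|x^*-z^*\|_\infty<\frac{4n+2}{9}\cdot\Delta_{n-1}(A).
\]
\end{theorem}

Paat, Weismantel, and Weltge~\cite{PWW} conjectured that no dependence on $n$ is
necessary. Kuhlmann and Xu~\cite{KX} recently found sharp bounds for standard
form programs with one or two equations. For general $A$ we know of no better
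factor than $(4n+2)/9$.

The same factor governs the flatness of \emph{lattice-free} polyhedra, those
that miss $\Z^n$. Write
$w^a(\poly):=\sup\{a^\top(x-y):x,y\in\poly\}$ for the width of $\poly$ along $a$.

\begin{theorem}[Theorem 4 in \cite{CKPW}]\label{thm:flat}
Suppose that $n\ge2$, $b\in\Z^m$, and that $\poly(A,b)$ is non-empty and
lattice-free. Some non-zero row $a$ of $A$ satisfies
\[
w^a(\poly(A,b))<\frac{4n+2}{9}\cdot\Delta_n(A)-1.
\]
\end{theorem}

The statement in~\cite{CKPW} also asks that the polyhedron be full-dimensional
and that all rows define facets; we will not need this. Both theorems are
consequences of the main theorem of~\cite{CKPW}, which measures $x^*-z^*$ with an
arbitrary integral linear form.

\begin{definition}
For $\alpha\in\Z^n$, let $\Delta^\alpha(A)$ be the largest absolute determinant
of a square matrix whose rows are $\alpha^\top$ and $n-1$ rows of $A$.
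\end{definition}

\begin{theorem}[Theorem 5 in \cite{CKPW}]\label{thm:main}
Suppose that $n\ge2$, $b\in\Z^m$, $c\in\Q^n$, and that $\IP(A,b,c)$ is feasible.
For each optimal vertex $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of
$\IP(A,b,c)$ satisfies
\[
\bigl|\alpha^\top(x^*-z^*)\bigr|<\frac{4n+2}{9}\cdot\Delta^\alpha(A)
\qquad\text{for all }\alpha\in\Z^n\setminus\{0\}.
\]
\end{theorem}

Our contribution is a simpler proof of Theorem~\ref{thm:main}. It uses only
Minkowski's convex body theorem and basic linear programming. As
in~\cite{CKPW}, the vector $x^*-z^*$ is cut into about $n/3$ pieces, and
Minkowski's theorem bounds the \emph{height} $\alpha^\top u$ of a piece $u$ on
which many rows of $A$ vanish. The proofs differ in three places.

The main difference is in the cutting. Celaya et al.\ prescribe the dimensions
of the faces that carry the pieces. To meet this prescription they pivot through
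the bases of a spindle, pass to a smaller spindle, and repeat
\cite[Lemmas 6 and 7]{CKPW}. We prescribe the heights of the pieces instead.
This is a linear condition, so the admissible decompositions form a polytope. At
any vertex of it, a dimension count shows that one piece has enough vanishing
rows. One piece suffices, since its height is a known fraction of the total; see
Section~\ref{sec:split}.

Next, Minkowski's theorem is applied once, to $\Z^n$ itself; see
Section~\ref{sec:low}. This removes the dimension reduction of
\cite[Lemma 1]{CKPW}, along with its unimodular transformations and its
gcd-normalized minors and proximity constants.

Finally, both proofs need to know that a certain polygon has area at least $3$.
The appendix of~\cite{CKPW} obtains this from a long analysis of deformations of
self-polar polygons. Berezovik and Karasev \cite[Corollary 5.2]{BK} deduce the
same inequality from an estimate for symplectic capacities due to Akopyan and
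Karasev~\cite{AK}. As Berezovik explains \cite[Section 4]{B}, in the plane this
amounts to comparing the area of a smooth body with its perimeter in its own
norm, which is at least $6$ by a theorem of Go\l\k{a}b~\cite{G}, and passing to
a limit. Appendix~\ref{app:area} keeps only the inscribed hexagon from the
classical proof of Go\l\k{a}b's theorem, and exhibits area $1/2$ in each of its
six sectors.

\begin{remark}
Several ingredients are borrowed. The reduction to a single integer point, the
use of Minkowski's theorem on a cylinder around a segment, the partition of $n$
into twos and threes, and the derivation of flatness by relaxing the right hand
side come from~\cite{CKPW22,CKPW}. The rule for choosing $z^*$ in
Lemma~\ref{lem:reduce} is also used in~\cite{KX}. The vertex argument in
Lemma~\ref{lem:split} is the one behind the facial form of the Shapley--Folkman
lemma; see Artstein~\cite{A} and Lawrence and Soltan~\cite{LS}. We have not seen
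it applied to this problem. The separate result of~\cite{CKPW} on minors in
$\{0,\pm k,\pm2k\}$ is not treated here.\hfill$\diamond$
\end{remark}

\section{Definitions and Notation.}

Let $[m]:=\{1,\dots,m\}$. The rows of $A$ are $a_1^\top,\dots,a_m^\top$, and
$A_I$ consists of those with index in $I\subseteq[m]$. In Sections~\ref{sec:low}
and~\ref{sec:split} we fix $b\in\Z^m$ and $\alpha\in\Z^n\setminus\{0\}$, and we
put $\poly:=\poly(A,b)$ and $\Delta:=\Delta^\alpha(A)$. Since $\alpha$ can be
completed to a basis by rows of $A$, we have $\Delta>0$.

To a point $u\in\R^n$ we attach the linear space
\[
W(u):=\bigl\{w\in\R^n:\ \alpha^\top w=0,\ \text{ and }\
a_j^\top w=0\text{ for all }j\text{ with }a_j^\top u=0\bigr\}.
\]
Its dimension counts the degrees of freedom left to $u$ if the height of $u$ is
fixed and the rows that vanish at $u$ must continue to vanish.

We use Minkowski's convex body theorem in the following form: if a bounded convex
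set $X=-X\subseteq\R^n$ contains no non-zero integer point, then
$\vol_n(X)\le2^n$.

\section{An Analysis for Points with Few Degrees of Freedom.}\label{sec:low}

We need the following planar inequality, a rescaled form of
\cite[Lemma 4]{CKPW} and \cite[Corollary 5.2]{BK}. Appendix~\ref{app:area}
contains its proof.

\begin{lemma}\label{lem:area}
Let $Q$ be a finite set spanning $\R^2$, with $|\det(p,q)|\le\Delta$ for all
$p,q\in Q$. Then $\{w\in\R^2:|q^\top w|<1\text{ for all }q\in Q\}$ has area at
least $3/\Delta$.
\end{lemma}

\begin{lemma}\label{lem:low}
Suppose $\poly\cap\Z^n=\{0\}$, and let $d\in\{2,3\}$ with $d\le n$. If
$u\in\poly$ and $\dim W(u)<d$, then
\[
\alpha^\top u<\frac{d+1}{3}\cdot\Delta .
\]
\end{lemma}

\begin{proof}
We may assume $h:=\alpha^\top u>0$. The common kernel of the rows vanishing at
$u$ has dimension at most $\dim W(u)+1\le d$. So we can form a matrix $B$ from
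$n-d$ linearly independent rows of $A$ with $Bu=0$. Complete these rows to a
basis of $u^\perp$ by the $d-1$ rows of a real matrix $E$. As
$\alpha\notin u^\perp$, we can scale $E$ so that
\[
M:=\begin{pmatrix}\alpha^\top\\ B\\ E\end{pmatrix}
\quad\text{satisfies}\quad|\det M|=1 .
\]
Expand each row of $A$ in the rows of $M$:
\begin{equation}\label{eq:expand}
a_j^\top=\frac{a_j^\top u}{h}\,\alpha^\top+p_j^\top B+q_j^\top E .
\end{equation}
The first coefficient is found by evaluating at $u$. The vectors $q_j$ span
$\R^{d-1}$ because $A$ has rank $n$. Replacing $E$ by any $d-1$ rows of $A$
multiplies $\det M$ by the determinant of the corresponding vectors $q_j$. By the
definition of $\Delta$, every such determinant is therefore at most $\Delta$ in
absolute value. It follows that
\[
K:=\{w\in\R^{d-1}:\ |q_j^\top w|<1\text{ for all }j\in[m]\}
\quad\text{satisfies}\quad\vol_{d-1}(K)\ge\frac d\Delta .
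\]
Indeed, $K\supseteq(-1/\Delta,1/\Delta)$ if $d=2$, and Lemma~\ref{lem:area}
applies if $d=3$.

Now consider the bounded, symmetric, convex set
\[
X:=\bigl\{y\in\R^n:\ |\alpha^\top y|<\lfloor h\rfloor+1,\quad
By\in(-1,1)^{n-d},\quad Ey\in K\bigr\}.
\]
Let $z\in X\cap\Z^n$, with its sign chosen so that $\alpha^\top z\ge0$. Since $B$
and $\alpha$ are integral, $Bz=0$ and $\lambda:=\alpha^\top z/h\in[0,1]$. In
particular $\lambda u\in\poly$, and \eqref{eq:expand} gives
\[
a_j^\top z=a_j^\top(\lambda u)+q_j^\top Ez<b_j+1\qquad\text{for all }j\in[m].
\]
Both $a_j^\top z$ and $b_j$ are integers, so $z\in\poly$, and hence $z=0$.
Minkowski's theorem yields
\[
2^n\ge\vol_n(X)=2(\lfloor h\rfloor+1)\cdot2^{n-d}\cdot\vol_{d-1}(K)
>2^{n-d+1}\cdot\frac{hd}{\Delta}.
\]
Thus $h<2^{d-1}\Delta/d$, and $2^{d-1}/d=(d+1)/3$ for $d\in\{2,3\}$.
\end{proof}

\section{Splitting a Point into Pieces of Prescribed Height.}\label{sec:split}

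However the height of a point is shared out, the pieces can be chosen to have
fewer than $n$ degrees of freedom in total.

\begin{lemma}\label{lem:split}
Suppose $0,x\in\poly$, and let $t_1,\dots,t_k\ge0$ have sum $1$. There are
$u_1,\dots,u_k\in\poly$ with
\[
\alpha^\top u_i=t_i\,\alpha^\top x\ \text{ for all }i\in[k]
\qquad\text{and}\qquad\sum_{i=1}^k\dim W(u_i)\le n-1 .
\]
\end{lemma}

\begin{proof}
Choose signs $s_j\in\{\pm1\}$ with $s_ja_j^\top x\ge0$, and consider the linear
system
\begin{equation}\label{eq:system}
u_1+\dots+u_k=x,\qquad\alpha^\top u_i=t_i\,\alpha^\top x,\qquad
s_ja_j^\top u_i\ge0\qquad(i\in[k],\ j\in[m]).
\end{equation}
One solution is $u_i=t_ix$. In any solution, the numbers
$s_ja_j^\top u_1,\dots,s_ja_j^\top u_k$ are non-negative with sum
$s_ja_j^\top x$. So $a_j^\top u_i$ lies between $0$ and $a_j^\top x$, both of
which are at most $b_j$. This shows that $u_i\in\poly$ and, as $A$ has rank $n$,
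that the solutions form a polytope.

Let $(u_1,\dots,u_k)$ be a vertex of this polytope, and suppose that vectors
$w_i\in W(u_i)$ have sum $0$. Moving along $\pm(w_1,\dots,w_k)$ preserves every
equation and every tight inequality of~\eqref{eq:system}. At a vertex this forces
$w_1=\dots=w_k=0$. Hence the sum $W(u_1)+\dots+W(u_k)$ is direct. It lies in
$\alpha^\perp$, which has dimension $n-1$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:prox}.}

We begin by selecting $z^*$. The choice does not involve $\alpha$.

\begin{lemma}[cf.\ Lemma 8 in \cite{CKPW}]\label{lem:reduce}
Under the hypotheses of Theorem~\ref{thm:main}, let $I$ index the constraints
tight at $x^*$. There is an optimal solution $z^*$ of $\IP(A,b,c)$ such that
$\{x\in\poly(A,b):A_Ix\ge A_Iz^*\}$ contains $x^*$ and has $z^*$ as its only
integer point.
\end{lemma}

\begin{proof}
Since $x^*$ is an optimal vertex, $A_I$ has rank $n$ and $c^\top=y^\top A_I$ for
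some $y\ge0$. The integer program is feasible and bounded, and $c$ is rational,
so it has optimal solutions. Among them, let $z^*$ maximize $\one^\top A_Iz$,
which is an integer not exceeding $\one^\top b_I$. We have
$A_Ix^*=b_I\ge A_Iz^*$. A feasible integer point $z$ with $A_Iz\ge A_Iz^*$ is
optimal because $y\ge0$. The choice of $z^*$ then gives $A_Iz=A_Iz^*$, and so
$z=z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Append the constraints of Lemma~\ref{lem:reduce} and translate by $-z^*$. The
right hand side stays integral. The new rows are negatives of old ones, so no
$\Delta^\alpha(A)$ changes. We may thus assume that $z^*=0$, $x^*\in\poly$, and
$\poly\cap\Z^n=\{0\}$. Fix $\alpha\in\Z^n\setminus\{0\}$.

Put $k:=\lceil n/3\rceil$. As $n\ge2$, we have $2k\le n\le3k$, so
$n=d_1+\dots+d_k$ with all $d_i\in\{2,3\}$. Apply Lemma~\ref{lem:split} to $x^*$
with $t_i:=(d_i+1)/(n+k)$. Since $\sum_i\dim W(u_i)<n=\sum_id_i$, some index $i$
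has $\dim W(u_i)<d_i$. For this index, Lemma~\ref{lem:low} gives
\[
\frac{d_i+1}{n+k}\cdot\alpha^\top x^*=\alpha^\top u_i
<\frac{d_i+1}{3}\cdot\Delta^\alpha(A).
\]
Using $k\le(n+2)/3$, we conclude that
\[
\alpha^\top x^*<\frac{n+k}{3}\cdot\Delta^\alpha(A)
\le\frac{4n+2}{9}\cdot\Delta^\alpha(A).
\]
The same holds for $-\alpha$, and $\Delta^{-\alpha}(A)=\Delta^\alpha(A)$.
\end{proof}

To obtain Theorem~\ref{thm:prox}, let $\alpha$ run through the standard unit
vectors $e_i$, for which $\Delta^{e_i}(A)\le\Delta_{n-1}(A)$.

\section{Proof of Theorem \ref{thm:flat}.}

We relax the constraints until the first integer point appears, and then apply
Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Raise the negative entries of $b$ one unit at a time. Eventually the origin
becomes feasible. So there are an integral $b'\ge b$ and an index $j$ such that
$\poly(A,b')$ is lattice-free while $\poly':=\poly(A,b'+e_j)$ is not. Then
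\begin{equation}\label{eq:level}
a_j^\top z=b'_j+1\qquad\text{for all }z\in\poly'\cap\Z^n .
\end{equation}
We have $a_j\ne0$, since otherwise $b_j\le b'_j=-1$ and $\poly(A,b)$ would be
empty.

If $a_j^\top x$ were unbounded below on $\poly'$, there would be $r\in\Z^n$ with
$Ar\le0$ and $a_j^\top r<0$. Adding $r$ to an integer point of $\poly'$ would
contradict~\eqref{eq:level}. As $A$ has rank $n$, some vertex $x^*$ therefore
minimizes $a_j^\top x$ over $\poly'$. Every $x\in\poly(A,b)$ satisfies
$a_j^\top x^*\le a_j^\top x\le b'_j$. Let $z^*$ be given by
Theorem~\ref{thm:main} for $\poly'$ and $c=-a_j$. By~\eqref{eq:level},
\[
w^{a_j}(\poly(A,b))\le b'_j-a_j^\top x^*=a_j^\top(z^*-x^*)-1
<\frac{4n+2}{9}\cdot\Delta^{a_j}(A)-1 .
\]
Finally, $\Delta^{a_j}(A)\le\Delta_n(A)$.
\end{proof}

\appendix
\section{Twelve triangles of total area three.}\label{app:area}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
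Dividing $Q$ by $\sqrt\Delta$ multiplies the area by $\Delta$, so we may assume
$\Delta=1$. We may also assume $Q=-Q$. A quarter turn maps the set in the lemma
onto the interior of the unit ball $D$ of the norm
\[
\|v\|:=\max_{q\in Q}\,\det(q,v),
\]
and the hypothesis says that $Q\subseteq D$.

Fix $v_0$ of norm $1$. As $v$ travels counterclockwise along the boundary of $D$
from $v_0$ to $-v_0$, the value $\|v-v_0\|$ changes continuously from $0$ to $2$.
So it equals $1$ at some point $v_1$. The vectors
\[
v_0,\quad v_1,\quad v_1-v_0,\quad-v_0,\quad-v_1,\quad v_0-v_1
\]
are the vertices of an affinely regular hexagon, in counterclockwise order. They
divide the plane into six cones, and cyclically consecutive vertices $v,v'$
satisfy $\|v\|=\|v'\|=\|v'-v\|=1$.

For such a pair, choose $q\in Q$ attaining the norm of $v'-v$. This means that
\[
\det(v,q)+\det(q,v')=1 .
\]
Each summand is at most $1$, because $\|v\|=\|v'\|=1$. So both are non-negative,
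and $q$ lies in the cone spanned by $v$ and $v'$. The triangles $\conv\{0,v,q\}$
and $\conv\{0,q,v'\}$ thus lie in this cone and have disjoint interiors. They are
contained in $D$, and by the last display their areas add up to $1/2$. Summing
over the six cones gives $\vol_2(D)\ge3$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK} Akopyan A, Karasev R (2018) Estimating symplectic capacities from
lengths of closed curves on the unit spheres. arXiv:1801.00242.

\bibitem{A} Artstein Z (1980) Discrete and continuous bang-bang and facial spaces
or: Look for the extreme points. \emph{SIAM Review} 22:172--185.

\bibitem{B} Berezovik M (2025) Symplectically self-polar polytopes of minimal
capacity. \emph{Annales math\'ematiques du Qu\'ebec} 49:335--353.
arXiv:2310.14998.

\bibitem{BK} Berezovik M, Karasev R (2022) Symplectic polarity and Mahler's
conjecture. arXiv:2211.14630.

\bibitem{CKPW22} Celaya M, Kuhlmann S, Paat J, Weismantel R (2022) Improving the
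Cook et al.\ proximity bound given integral valued constraints. \emph{Integer
Programming and Combinatorial Optimization}, LNCS 13265, 84--97.

\bibitem{CKPW} Celaya M, Kuhlmann S, Paat J, Weismantel R (2024) Proximity and
flatness bounds for linear integer optimization. \emph{Mathematics of Operations
Research}, doi:10.1287/moor.2022.0335. Statement numbers refer to
arXiv:2211.14941.

\bibitem{CGST} Cook W, Gerards A, Schrijver A, Tardos \'E (1986) Sensitivity
theorems in integer linear programming. \emph{Mathematical Programming}
34:251--264.

\bibitem{G} Go\l\k{a}b S (1932) Quelques probl\`emes m\'etriques de la
g\'eom\'etrie de Minkowski. \emph{Travaux de l'Acad\'emie des Mines \`a Cracovie}
6.

\bibitem{KX} Kuhlmann S, Xu L (2026) Sharp proximity bounds for integer programs
with few rows. arXiv:2611.14052.

\bibitem{LS} Lawrence J, Soltan V (2013) Carath\'eodory-type results for the sums
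and unions of convex sets. \emph{Rocky Mountain Journal of Mathematics}
43:1675--1688.

\bibitem{PWW} Paat J, Weismantel R, Weltge S (2020) Distances between optimal
solutions of mixed-integer programs. \emph{Mathematical Programming}
179:455--468.

\end{thebibliography}

\end{document}
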